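# A SQUARE ROOT LAW FOR THE ε-SUBGRADIENT METHOD AND THE DIMENSION-FREE COMPLEXITY OF ε-DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a closed convex function from a point where the error is at most $\Delta$, some subgradient has norm at most $G$, and a minimizer lies within distance $R$, with $\Delta\le GR$. With a fixed tolerance $\varepsilon$, the ε-subgradient method of Bertsekas and Mitter is known to stop within $\Delta/\varepsilon$ steps. We show that with the least-norm direction and a suitable stepsize it stops within $[2(\Delta/\varepsilon)(4+\ln(GR/\Delta))]^{1/2}$ steps, in any norm. In Euclidean spaces of high dimension the smaller of these two bounds is optimal up to a constant factor. This holds among all randomized methods that use function values and subdifferentials of tolerance at most $\varepsilon$, even with line searches and parallel queries. For functions that are globally $G$-Lipschitz in the Euclidean norm, the optimal dimension-free number of such queries is of order $(GR/\varepsilon)^{2/5}$. We also find the exact order for Hölder continuous gradients. All bounds count queries, not arithmetic operations.

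## 1. General remarks

The subdifferential of a convex function gives no warning of a nearby kink, and a descent method that relies on it may stall. Bertsekas and Mitter [1] removed this difficulty by taking directions from the ε-subdifferential $\partial_\varepsilon f(x)$. Each iteration of their method either proves that $x$ is ε-optimal or lowers the cost by more than $\varepsilon$. They argued that this rapid progress repays the effort of finding the direction. We determine how rapid the progress is, and whether any other use of the same information can do better.

The method led to the bundle algorithms, beginning with Lemaréchal [3], and is treated in the books [4], [5]. Its usual analysis adds up the guaranteed decreases. If $\Delta$ is the initial error and $\varepsilon_k$ the tolerance of step $k$, this gives $\sum\varepsilon_k\le\Delta$, and hence at most $\Delta/\varepsilon$ steps for a fixed tolerance. Convergence of a wider family of methods was studied by Correa and Lemaréchal [6], and linear rates under a growth condition by Robinson [7]. In [1] the tolerance may be as large as the current error, and the rate is then geometric. The tolerance, however, also measures how much of $f$ an iteration inspects, since the sets $\partial_\varepsilon f(x)$, $\varepsilon>0$, at one point determine $f$. The question is therefore how much progress given tolerances can buy.

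The classical lower bounds do not answer this question, because they concern oracles that describe $f$ only in an arbitrarily small neighborhood of the query [8], [9]. For $G$-Lipschitz functions on a Euclidean space of high dimension, with a minimizer within distance $R$, such oracles require of order $(GR/\varepsilon)^2$ queries. The closest result known to us for a nonlocal oracle is that of Carmon et al. [10]. They showed that minimization over balls of radius $b$ has complexity $(R/b)^{2/3}$, up to logarithms. The subdifferentials of tolerance at most $\varepsilon$, together with $f(x)$, determine such an $f$ on a ball of radius $\varepsilon/2G$, which gives about $(GR/\varepsilon)^{2/3}$ queries. But they can also reveal arbitrarily distant parts of the graph.

Put $K=\Delta/\varepsilon$ and $\kappa=GR/\Delta$, where $G$ need only bound one subgradient at the starting point. Our results are the following.

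(i) With the least-norm direction and the stepsize that attains the ε-directional derivative, the method of [1] satisfies
$$\sum_k\sqrt{\varepsilon_k}\le\sqrt{2\Delta(4+\ln\kappa)}$$
in every norm (Proposition 3). Exact line minimization does not have this property.

(ii) If tolerances may not exceed $\varepsilon$, the optimal dimension-free number of queries in the Euclidean norm is of order $\min\{K,\sqrt{K(1+\ln\kappa)}\}$, and this method attains it (Proposition 4). For adaptively chosen tolerances and fixed $\kappa\ge4$, the bound in (i) is optimal for methods with $T$ rounds of queries up to a factor of order $\sqrt{\log 6T}$ (Proposition 5).

(iii) In the Euclidean norm, the optimal dimension-free number of queries of tolerance at most $\varepsilon$ is of order $(GR/\varepsilon)^{2/5}$ for $G$-Lipschitz functions, and $(LR^2/\varepsilon)^{1/4}$ for functions with $L$-Lipschitz gradient. The Hölder classes lie in between (Proposition 6).

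Square root counts are familiar from path following for self-concordant functions [13]. Dvurechensky and Nesterov [14] obtained one in terms of the initial error. They also arise in the piecewise linear approximation of convex functions of one variable [15], [16], and the summation in (i) is of that kind. Here neither smoothness nor a path is needed. Our hard functions start from the staggered maximum of Nemirovski [11]. Hiding its pieces behind an auxiliary convex function is an idea of Bubeck et al. [12], although a different device is needed against ε-subdifferentials. The smoothing of hard functions follows [9].

In § 2 we describe the method and prove (i). In § 3 we discuss the stepsize and inexact computation. The lower bounds in (ii) are proved in § 4, and (iii) is proved in § 5.

## 2. The ε-subgradient method with tangent steps

Let $\|\cdot\|$ be a norm on $R^n$ with dual norm $\|\cdot\|_*$. Let $f:R^n\to(-\infty,+\infty]$ be closed, proper, convex and bounded below, with conjugate $f^*$. For $f(x)<\infty$ and $\varepsilon\ge0$ put
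$$E_f(x,p)=f(x)+f^*(p)-\langle p,x\rangle,\qquad \partial_\varepsilon f(x)=\{p\mid E_f(x,p)\le\varepsilon\}.\tag{1}$$
We have $E_f\ge0$. Moreover $0\in\partial_\varepsilon f(x)$ exactly when $f(x)\le\inf f+\varepsilon$, and we then call $x$ *ε-optimal*. For $\varepsilon>0$ the set $\partial_\varepsilon f(x)$ is nonempty, closed and convex, and [2, p. 220]
$$\sup_{q\in\partial_\varepsilon f(x)}\langle q,y\rangle=\inf_{\lambda>0}\frac{f(x+\lambda y)-f(x)+\varepsilon}{\lambda}.\tag{2}$$

The first proposition collects standard facts; compare [4].

**PROPOSITION 1.** *Let $\varepsilon>0$, $f(x)<\infty$ and $0\notin\partial_\varepsilon f(x)$. Let $p$ be an element of $\partial_\varepsilon f(x)$ of least dual norm $\rho$. There is a unit vector $y$ for which (2) equals $-\rho$, and for any such $y$ the infimum in (2) is attained. If $\lambda$ attains it and $x^+=x+\lambda y$, then*
$$f(x)-f(x^+)=\varepsilon+\rho\lambda,\qquad p\in\partial f(x^+).\tag{3}$$

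*Proof.* Separating $\partial_\varepsilon f(x)$ from the open dual ball of radius $\rho$ gives a unit vector $y$ with $\langle q,y\rangle\le-\rho$ on $\partial_\varepsilon f(x)$. Equality holds at $q=p$.

The quotient in (2) is lower semicontinuous in $\lambda$. It tends to $+\infty$ as $\lambda\to0$, and its lower limit as $\lambda\to\infty$ is nonnegative because $f$ is bounded below. Its negative infimum is therefore attained, which gives the equation in (3). This equation says that the affine minorant $z\mapsto f(x)-\varepsilon+\langle p,z-x\rangle$ agrees with $f$ at $x^+$. Q.E.D.

The step thus ends where the ε-subgradient has become an exact subgradient. This improves the guarantee for the following step.

**PROPOSITION 2.** *In Proposition 1, suppose that $q\in\partial f(x)$. Then $\rho<\|q\|_*$ and*
$$f(x)-f(x^+)\ge\frac{\varepsilon}{1-\rho/\|q\|_*}.$$

*Proof.* The decrease $\delta=f(x)-f(x^+)$ satisfies $\varepsilon+\rho\lambda=\delta\le\|q\|_*\lambda$. Hence $\rho<\|q\|_*$ and $\varepsilon=\delta-\rho\lambda\le\delta(1-\rho/\|q\|_*)$. Q.E.D.

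So either the norm of the subgradient falls appreciably, or the cost falls by much more than $\varepsilon$. We use the following form of the algorithm of [1].

**ε-SUBGRADIENT METHOD WITH TANGENT STEPS.**

*Step 1.* Start from a point $x_0$ with $f(x_0)<\infty$.

*Step 2.* Choose a tolerance $\varepsilon_k>0$. If $0\in\partial_{\varepsilon_k}f(x_k)$, either stop or repeat this step with a smaller tolerance.

*Step 3.* Find an element $p_{k+1}$ of least dual norm in $\partial_{\varepsilon_k}f(x_k)$, and a unit vector $y_k$ as in Proposition 1.

*Step 4.* Let $\lambda_k$ minimize $[f(x_k+\lambda y_k)-f(x_k)+\varepsilon_k]/\lambda$ over $\lambda>0$. Set $x_{k+1}=x_k+\lambda_ky_k$ and go to Step 2.

In the *fixed tolerance* version, $\varepsilon_k=\varepsilon$ and the method stops at the first ε-optimal point.

For $0<\Delta\le GR$, let $\mathcal F(G,R,\Delta)$ be the class of closed proper convex functions that have a minimizer $\bar x$ and a subgradient $p_0\in\partial f(x_0)$ with
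$$\|p_0\|_*\le G,\qquad\|x_0-\bar x\|\le R,\qquad f(x_0)-f(\bar x)\le\Delta .$$
The method does not use these constants. Recall that $K=\Delta/\varepsilon$ and $\kappa=GR/\Delta$.

**PROPOSITION 3.** *For $f\in\mathcal F(G,R,\Delta)$, the tolerances of the steps taken satisfy*
$$\sum_k\sqrt{\varepsilon_k}\le\sqrt{2\Delta(4+\ln\kappa)}.\tag{4}$$
*The fixed tolerance version reaches an ε-optimal point in at most $\min\{K,\sqrt{2K(4+\ln\kappa)}\}$ steps.*

*Proof.* Put $u_k=f(x_k)-f(\bar x)$, $d_k=\|x_k-\bar x\|$ and $\rho_k=\|p_k\|_*$. By (3), $p_k\in\partial f(x_k)$ for every $k$. By Proposition 2 the sequences $u_k$ and $\rho_k$ decrease, and
$$\varepsilon_k\le(u_k-u_{k+1})\frac{\rho_k-\rho_{k+1}}{\rho_k}.\tag{5}$$

We claim that $d_ku_k$ is nonincreasing. Since $p_{k+1}\in\partial_{\varepsilon_k}f(x_k)$, we have $0<u_k-\varepsilon_k\le\rho_{k+1}d_k$. By (3), $\rho_{k+1}\lambda_k=u_k-\varepsilon_k-u_{k+1}$. With $\theta=u_{k+1}/u_k$ it follows that
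$$\frac{\lambda_k}{d_k}\le1-\frac{u_{k+1}}{u_k-\varepsilon_k}\le1-\theta .$$
As $d_{k+1}\le d_k+\lambda_k$, we obtain $d_{k+1}u_{k+1}\le(2-\theta)\theta\,d_ku_k\le d_ku_k$.

Combining the claim with $u_k\le\rho_kd_k$ gives $u_k^2\le\rho_kR\Delta$. Hence
$$\sqrt{u_k}\le\sqrt\Delta\,w(\rho_k),\qquad w(\rho)=\min\{1,(\rho R/\Delta)^{1/4}\}.$$
The functions $u^{-1/2}$ and $w(\rho)/\rho$ are decreasing. By (5) and the Cauchy–Schwarz inequality,
$$\Big(\sum_k\sqrt{\varepsilon_k}\Big)^2\le\sum_k\frac{u_k-u_{k+1}}{\sqrt{u_k}}\cdot\sum_k\sqrt{u_k}\,\frac{\rho_k-\rho_{k+1}}{\rho_k}\le2\Delta\int_0^G\frac{w(\rho)}{\rho}\,d\rho .$$
The integral equals $4+\ln\kappa$, which proves (4). The bound $K$ follows from (3). Q.E.D.

Inequality (5) does not require a minimizer. For $f$ merely bounded below, with $p_0\in\partial f(x_0)$, it gives after $N$ steps
$$\Big(\sum_{k<N}\sqrt{\varepsilon_k}\Big)^2\le(f(x_0)-\inf f)\,\ln(\rho_0/\rho_N).\tag{6}$$

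## 3. Practical aspects of the method

Step 3 is the auxiliary problem of [1], and Step 4 is a search along a line. For the Euclidean norm, $y_k=-p_{k+1}/\rho_{k+1}$. Then (3) shows that $x_{k+1}$ is a proximal point of $x_k$, a relation that is well known [4], [6]. Since $\langle p_{k+1},x_{k+1}-\bar x\rangle\ge0$, every minimizer $\bar x$ satisfies
$$\|x_{k+1}-\bar x\|_2\le\|x_k-\bar x\|_2.\tag{7}$$

It may seem better to minimize $f$ along $y_k$, as suggested in [1]. This gains more in the current step, but it can destroy the square root law.

*Example.* Use the Euclidean norm on $R^2$, with $\varepsilon=1$, $x_0=(2,0)$ and
$$f(s,t)=\max\{v(s)-2t-2,\,-\Delta\},\qquad v(s)=\max\{0,\ 2|s|-2,\ 8|s|-14\}.$$
This function is 9-Lipschitz and is minimized at $(2,\Delta/2)$, so we may take $\kappa=9/2$.

Let $x=(2,t)$ have error greater than 16. Since $v(s)\ge s-1$, the vector $p=(1,-2)$ lies in $\partial_1f(x)$. Since $f(x-p)=f(x)-6$, every $q\in\partial_1f(x)$ satisfies $\langle q,p\rangle\ge5=\|p\|_2^2$. Thus $p$ has least norm. The function $\lambda\mapsto f(x-\lambda p)$ has successive slopes $-6,-4,-2,4$, with breaks at $\lambda=1,3,4$. Line minimization therefore leads to $(-2,t+8)$ and gains exactly 16. By symmetry this repeats, so at least $\Delta/16-1$ steps are taken.

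Steps 3 and 4 need not be exact. Suppose that $p_k\in\partial_{\varepsilon/4}f(x_k)$ for every $k$, and that a step of length $\lambda_k$ is accepted when its decrease satisfies
$$\delta_k\ge3\varepsilon/4+\rho_{k+1}\lambda_k .$$
Since also $\delta_k\le\varepsilon/4+\rho_k\lambda_k$, we get $\rho_{k+1}<\rho_k$ and $\delta_k\rho_{k+1}/\rho_k\le\delta_k-\varepsilon/2$. Hence (5) and (6) hold with $\varepsilon_k=\varepsilon/2$.

## 4. Optimality of the method

The *ε-data* of $f$ at $x$ consist of $f(x)$ and, if this is finite, all the sets $\partial_\eta f(x)$ with $0\le\eta\le\varepsilon$. Equivalently, they give $f(x)$ and the value of $E_f(x,p)$ wherever that value is at most $\varepsilon$.

A *method of width $Q$* works in rounds. In each round it names a tolerance $\varepsilon$ and a linear subspace $V$ of dimension at most $Q$, and it receives the ε-data at *every* point of $V$. Finally it outputs a point. It may be randomized, it knows the constants of the class, and its computations are free. A round thus covers $Q$ parallel queries. For $Q\ge2$ it covers any search along a line, so $N$ steps of the fixed tolerance method take at most $N+1$ rounds.

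**4.1. A family of hard functions.** Let $x_0=0$. Divide the coordinates of $R^{NM}$ into $N$ blocks of size $M$, and write them as $x_{l,i}$. Choose *hidden indices* $i_1,\dots,i_N$ independently and uniformly in $\{1,\dots,M\}$. For $a>0$ put $\Gamma=4aN$ and
$$\pi_l(x)=-a\,x_{l,i_l}-4a(l-1)+h_l(x),\qquad\varphi=\max\{-\Gamma,\pi_1,\dots,\pi_N\}.\tag{8}$$
The functions $h_l$, specified later, are nonnegative, convex and piecewise linear. They vanish near $0$ and do not depend on the hidden indices. Hence $\varphi(x)=-ax_{1,i_1}$ near $0$. In each case $\varphi$ will take the value $-\Gamma$ at a point $\bar x$ with $\|\bar x\|_1\le r$, for a specified $r\ge1$.

Let $B_1$ and $B_2$ be the unit balls of the $\ell_1$ and Euclidean norms, and put
$$D=rB_1+\sqrt r\,B_2\subset2rB_2 .$$
Let $\gamma$ be the gauge of $D$, and let $\tau(x)=\max\{1,\gamma(x)\}$. For a function $g$, write $g_D$ for the function equal to $g$ on $D$ and to $+\infty$ elsewhere.

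Choose a finite family $\mathcal A$ of affine functions $\langle p,\cdot\rangle+c$ whose maximum equals $\varphi$ on $D$. Choose $C\ge\Gamma$, independent of the hidden indices, with $c\ge-C$ throughout $\mathcal A$. Define
$$F(x)=\tau(x)\big[\varphi(x/\tau(x))+C\big]-C=\max_{\mathcal A}\{\langle p,x\rangle+(c+C)\tau(x)\}-C.\tag{9}$$
The second expression shows that $F$ is finite and convex. The first shows that $F=\varphi$ on $D$ and that
$$F(x)\ge\varphi(x/\tau(x))\ge-\Gamma.\tag{10}$$
Thus $F(0)=0$ and $\min F=F(\bar x)=-\Gamma$.

A piece $\pi_l$ can influence the ε-subdifferential even when it lies far below the maximum, because it may enter a convex combination with a small weight. The terms $h_l$ will absorb this influence. For a convex function $\psi:R\to R$ put
$$\beta(s,t)=\min_{q\in\partial\psi(t)}\{\psi(s)-\psi(t)-q(s-t)\}\ge0 .$$

**LEMMA 1.** *Let $g\le\varphi$ be finite, let $y\in D$, and let $I$ be a set of coordinates such that $g(z)-\sum_{\iota\in I}\psi(z_\iota)$ is convex. Suppose that, for some $\varepsilon'>\varepsilon\ge0$,*
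$$\varphi(w)>g(w)\quad\text{implies}\quad\sum_{\iota\in I}\beta(y_\iota,w_\iota)\ge\varepsilon'.\tag{11}$$
*Then $\varphi_D$ and $g_D$ have the same ε-data at $y$.*

*Proof.* Taking $w=y$ in (11) shows that $g(y)=\varphi(y)$. It suffices to prove that an affine function $\ell$ with $\ell\le\varphi$ on $D$ and $\ell(y)\ge\varphi(y)-\varepsilon$ satisfies $\ell\le g$ on $D$.

Suppose that $g(z)<\ell(z)$ for some $z\in D$, and take $0<\eta<\min\{\varepsilon'-\varepsilon,\ \ell(z)-g(z)\}$. Let $w$ be the first point of the segment from $y$ to $z$ at which $g-\ell=-\eta$. Then $\varphi(w)\ge\ell(w)>g(w)$.

For a convex function $\chi$ of one variable, the quantity $b(\chi)=\chi(0)-\chi(1)+\chi'_-(1)$ is nonnegative and additive in $\chi$. Take $\chi(\theta)=(g-\ell)(y+\theta(w-y))$. By the choice of $w$ we have $\chi'_-(1)\le0$, so $b(\chi)\le\varepsilon+\eta<\varepsilon'$. But $\chi$ is the sum of a convex function and the functions $\psi(y_\iota+\theta(w_\iota-y_\iota))$, $\iota\in I$. Hence $b(\chi)\ge\sum_I\beta(y_\iota,w_\iota)\ge\varepsilon'$, a contradiction. Q.E.D.

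The next lemma shows that nothing is gained by queries outside $D$.

**LEMMA 2.** *The ε-data of $F$ at $x$ are determined by $x$ and the ε-data of $\varphi_D$ at $y=x/\tau(x)$.*

*Proof.* For $t\ge\tau(x)$ we have $t[\varphi(x/t)+C]=\max_{\mathcal A}\{\langle p,x\rangle+(c+C)t\}$, which is nondecreasing in $t$. Therefore
$$F(x)+C=\min\{t[\varphi(z)+C]\mid t\ge1,\ z\in D,\ tz=x\},$$
and so $F^*(p)=C+\sup_{t\ge1}t[\varphi_D^*(p)-C]$. Thus $F^*(p)=\varphi_D^*(p)$ if $\varphi_D^*(p)\le C$, and $F^*(p)=+\infty$ otherwise. In the first case,
$$E_F(x,p)=\tau(x)E_{\varphi_D}(y,p)+(\tau(x)-1)\,[C-\varphi_D^*(p)].$$
Hence $E_F(x,p)\le\varepsilon$ is possible only if $E_{\varphi_D}(y,p)\le\varepsilon$. For such $p$ the data at $y$ give $\varphi_D^*(p)$, and therefore $E_F(x,p)$. The value $F(x)$ is given by (9). Q.E.D.

Say that a tolerance $\varepsilon$ *discloses $k$ indices*, where $k\ge1$, if the following holds for $0\le j\le N-k$. Whenever $y\in D$ and $|y_{l,i_l}|<1$ for all $l>j$, the ε-data of $\varphi_D$ at $y$ are those of $g_D$, where $g=\max_{l\le j+k}\pi_l$. In particular they are determined by $y$ and $i_1,\dots,i_{j+k}$.

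**LEMMA 3.** *Let $M\ge64Nr^2Q$. Apply to $F$ a method of width $Q$ whose tolerances always disclose a total of at most $J<N$ indices. With probability at least $3/4$, its output $x$ satisfies*
$$F(z)\ge-a-4aJ\qquad\text{whenever }\|z-x\|_2\le1/2 .$$
*This remains true if the method receives the data at all points within Euclidean distance $1/2$ of its subspaces.*

*Proof.* Let $P$ be the orthogonal projection onto a subspace $V$ of dimension at most $Q$, and let $\mathbf e_\iota$ denote the coordinate vectors. Say that $V$ *touches* coordinate $\iota$ if $\|P\mathbf e_\iota\|_2\ge1/(4r)$. Since $\sum_\iota\|P\mathbf e_\iota\|_2^2\le Q$, at most $16r^2Q$ coordinates are touched. If $z$ is within distance $1/2$ of $V$, so is $y=z/\tau(z)\in2rB_2$. For an untouched coordinate it follows that
$$|y_\iota|\le|\langle y,P\mathbf e_\iota\rangle|+1/2<1.\tag{12}$$

Fix the random choices of the method, and simulate its run as follows. Suppose that $j$ indices have been read, and that the method names $V$ and a tolerance that discloses $k$ indices. Read the next $k$ indices. Answer with the data obtained through Lemma 2 from those of $g_D$, where $g=\max_{l\le j+k}\pi_l$. Abandon the simulation if the method fails to continue within its limits. Regard the span of the output as one more subspace.

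Given the history of the simulation, the unread indices are independent and uniform. Hence each subspace, at the time it is named, touches some unread coordinate $(l,i_l)$ with probability at most $16r^2Q/M$. There are at most $J+1\le N$ subspaces, so with probability at least $3/4$ this never happens.

In that event, (12) and Lemma 2 show by induction that the simulated and actual runs coincide. The index $i_{J+1}$ is unread. By (10) and (12), $F(z)\ge\pi_{J+1}(z/\tau(z))\ge-a-4aJ$. Q.E.D.

We shall also change variables by a matrix $A$ that does not depend on the hidden indices. Since $F$ is finite, [2, Thm. 16.3] gives
$$E_{F\circ A}(w,q)=\min\{E_F(Aw,p)\mid A^{\mathsf T}p=q\},$$
where the minimum over an empty set is $+\infty$. A method for $F\circ A$ therefore yields a method for $F$ with the same width, rounds and tolerances.

In particular, let $A$ be diagonal, equal to $2\bar x_{1,i_1}/R$ on the first block and sufficiently large on the others. In our examples $\bar x$ is supported on the hidden coordinates, with positive values that do not depend on the indices. Then $\|A^{-1}\bar x\|_2\le R$, and the gradient of $F\circ A$ at $0$ has Euclidean norm
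$$2a\,\bar x_{1,i_1}/R.\tag{13}$$

**4.2. Bounded tolerances.** Let $a\ge2\varepsilon$. Put
$$\psi(t)=\varepsilon(|t|-2)_+,\qquad h_l(x)=\sum_{m\ge l}\sum_{i}\psi(x_{m,i}),\qquad W=(1-\varepsilon/a)^{-N},\qquad r=\Gamma W/\varepsilon.\tag{14}$$
Let $\bar x$ have the entries $t_l=(\Gamma/a)(1-\varepsilon/a)^{l-N-1}$ at the coordinates $(l,i_l)$, and zeros elsewhere. Backward induction gives $at_l=\Gamma+\varepsilon\sum_{m\ge l}t_m$. Consequently
$$\varphi(\bar x)=-\Gamma,\qquad a\|\bar x\|_\infty=at_1=\varepsilon r,\qquad\|\bar x\|_1\le r.\tag{15}$$

A point of $D$ has at most $2r$ coordinates of modulus greater than 2, since each of its two summands has at most $r$ coordinates of modulus greater than 1. We may therefore form $\mathcal A$ from the constant $-\Gamma$ and affine pieces with
$$p=-a\mathbf e_{l,i_l}+\varepsilon s,\qquad c=-4a(l-1)-2\varepsilon\|s\|_1,$$
where $s$ has at most $2r$ nonzero entries, each equal to $\pm1$. We can then take $C=5\varepsilon r$. Since $\gamma(v)\le\min\{\|v\|_1/r,\ \|v\|_2/\sqrt r\}$, formula (9) gives
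$$|F(x+v)-F(x)|\le a\|v\|_\infty+\varepsilon\min\{6\|v\|_1,\ 7\sqrt r\,\|v\|_2\}.\tag{16}$$

**LEMMA 4.** *For the choice (14), every tolerance at most $\varepsilon$ discloses one index.*

*Proof.* Let $j<N$, $g=\max_{l\le j+1}\pi_l$ and $I=\{(l,i_l)\mid l>j\}$. Each of $h_1,\dots,h_{j+1}$ contains the terms $\psi(z_\iota)$, $\iota\in I$, so the convexity assumption of Lemma 1 holds.

If $|w_\iota|\le2$ for all $\iota\in I$, then
$$\pi_{j+1}(w)\ge-2a-4aj+h_{j+1}(w).$$
The right-hand side is at least $-\Gamma$, and at least $\pi_l(w)$ for every $l>j+1$. Thus $\varphi(w)>g(w)$ requires $|w_\iota|>2$ for some $\iota\in I$. If $\xi=\max_I|y_\iota|<1$, that coordinate has $\beta(y_\iota,w_\iota)\ge\varepsilon(2-\xi)>\varepsilon$. Lemma 1 applies. Q.E.D.

**PROPOSITION 4.** *Let $Q\ge1$ and $0<\Delta\le GR$, and suppose that*
$$N=\Big\lfloor\min\Big\{\frac K{168},\ \sqrt{\frac{K(1+\ln\kappa)}{168}}\Big\}\Big\rfloor\ge1 .$$
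*There is a dimension $n$ with the following property. For every method of width $Q$ that uses fewer than $N$ rounds and tolerances at most $\varepsilon$, some finite function in $\mathcal F(G,R,\Delta)$ on Euclidean $R^n$ makes the output ε-optimal with probability at most $1/4$.*

*The same holds for the $\ell_1$ norm, with a function that is in addition globally $G$-Lipschitz.*

*Proof.* Use (14) with $\Gamma=\Delta/21$ and $a=\Gamma/4N\ge2\varepsilon$. Then
$$W\le\exp(2N\varepsilon/a)=\exp(168N^2/K)\le3\kappa,$$
so $7\varepsilon r=7\Gamma W\le GR$. By Lemmas 3 and 4 with $J=N-1$, the error on $F$ is at least $3a>\varepsilon$ with probability at least $3/4$. The same is true for $F\circ A$ whenever $\bar x$ lies in the range of $A$.

For the Euclidean norm use the diagonal matrix of § 4.1. By (13) and (15), the gradient at $0$ has norm $2\varepsilon r/R\le G$.

For the $\ell_1$ norm, let the columns of $A$ be the $M^N$ possible vectors $\bar x/R$. Then $F\circ A$ has a minimizer of norm $R$. By (15) and (16) it is Lipschitz with constant $7\varepsilon r/R\le G$.

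In each case some fixed choice of the hidden indices has success probability no greater than the average. Q.E.D.

**4.3. Variable tolerances.** Suppose that the method of § 2 is run with any prescribed tolerances not exceeding $\Delta/2$. By (4), the error is at most $\Delta/2$ by the time the sum of their square roots passes $\sqrt{2\Delta(4+\ln\kappa)}$. We now show that a sum of nearly this size is necessary when $\kappa\ge4$ is fixed, even if the tolerances are chosen adaptively.

**PROPOSITION 5.** *Let $Q,T\ge1$ be integers and let $GR\ge4\Delta$. There is a dimension $n$ with the following property. Suppose that a method of width $Q$ uses at most $T$ rounds, with tolerances that always satisfy*
$$\sum_t\sqrt{\varepsilon_t}\le\frac1{37}\sqrt{\frac{\Delta}{\log_2 6T}}.\tag{17}$$
*Then for some finite function in $\mathcal F(G,R,\Delta)$ on Euclidean $R^n$, its error exceeds $\Delta/2$ with probability at least $3/4$.*

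*Proof.* Let $m$ range over the powers $1,2,4,\dots$ not exceeding $3T$. Their number $\Lambda$ is at most $\log_26T$. Put $N=12T+1$, $\sigma=\Delta/(8N^2\Lambda)$ and $a=2N\Lambda\sigma$, so that $\Gamma=\Delta$. In (8) take every $h_l$ equal to $h(x)=\sum_\iota\psi(x_\iota)$, summed over all coordinates, where
$$\psi(t)=\sigma\sum_m\big[(t-2m)_++m(-t-2m)_+\big].$$
Let $\bar x$ equal $8N$ on the hidden coordinates and zero elsewhere. Then $h(\bar x)\le\Delta$ and $8Na=2\Delta$, so $\varphi(\bar x)=-\Delta$. Take $r=8N^2$.

We claim that a tolerance at most $\sigma m^2$ discloses $2m$ indices. Let $g=\max_{l\le j+2m}\pi_l$, $I=\{(l,i_l)\mid l>j\}$ and $\xi=\max_I|y_\iota|<1$. Write $w_l$ for $w_{l,i_l}$, and put $w_{N+1}=0$. If $\varphi(w)>g(w)$, then (8) gives an $l$ with $j+2m<l\le N+1$ such that
$$w_s-w_l>4(l-s)>4m,\qquad s=j+1,\dots,j+m .$$
The case $l=N+1$ accounts for the constant piece. Either $w_l<-2m$, or all $m$ numbers $w_s$ exceed $2m$. In both cases the terms of $\psi$ with this value of $m$ give
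$$\sum_{\iota\in I}\beta(y_\iota,w_\iota)\ge\sigma m(2m-\xi)>\sigma m^2 .$$
Lemma 1 proves the claim.

Since $N\le13T$, condition (17) implies $\sum_t\sqrt{\varepsilon_t}\le T\sqrt\sigma$. Let $m_t$ be the least of $1,2,4,\dots$ with $\sigma m_t^2\ge\varepsilon_t$. Then $m_t\le1+2\sqrt{\varepsilon_t/\sigma}\le3T$ and $\sum_t2m_t\le6T$. By Lemma 3 with $J=6T$, with probability at least $3/4$ the error is at least
$$4aN-a-24aT>2aN=\Delta/2 .$$
Finally apply the diagonal change of variables, for which (13) equals $4\Delta/R\le G$, and fix the hidden indices as before. Q.E.D.

## 5. Applications to Lipschitz and smooth cost functions

In this section the norm is Euclidean. For $0\le\nu\le1$, let $\mathcal H(\nu,L,R)$ be the class of finite convex functions that have a minimizer $\bar x$ within distance $R$ of $x_0$ and satisfy
$$\|p-q\|\le L\|x-z\|^\nu\qquad\text{for all }p\in\partial f(x),\ q\in\partial f(z),\tag{18}$$
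with $0^0=1$. For $\nu=0$ this class lies between those of the $L/2$-Lipschitz and the $L$-Lipschitz functions with such a minimizer. Condition (18) implies
$$f(z)\le f(x)+\langle p,z-x\rangle+L\|z-x\|^{1+\nu}.\tag{19}$$

We use the following result of Nesterov [17]. Let $\Psi$ be a known closed convex function. Suppose that $L$ and $\nu$ are known, and that $f+\Psi$ has a minimizer within a known distance $b$ of a starting point in the domain of $\Psi$. Then the fast gradient method minimizes $f+\Psi$ to accuracy $\eta$ with
$$O\big(1+(Lb^{1+\nu}/\eta)^{2/(1+3\nu)}\big)\tag{20}$$
evaluations of $f$ and a subgradient.

With local information, the best dimension-free error after $N$ queries is of order $LR^{1+\nu}N^{-(1+3\nu)/2}$ [9], [17]. We show that subdifferentials whose tolerance equals the target accuracy improve this by exactly a factor $N^2$.

**PROPOSITION 6.** *Let $0<\varepsilon\le LR^{1+\nu}$ and $S=(LR^{1+\nu}/\varepsilon)^{2/(5+3\nu)}$.*

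*(a) In any dimension, given $\nu$, $L$ and $R$, an ε-optimal point of $f\in\mathcal H(\nu,L,R)$ can be found deterministically by $O(S)$ evaluations of $f$ and a subgradient, followed by at most $11S+1$ steps of the fixed tolerance method. The implied constant is absolute.*

*(b) Let $S\ge28$ and $Q\ge1$. In some dimension $n=O(QS^6)$, every method of width $Q$ with tolerances at most $\varepsilon$ and fewer than $\lfloor S/28\rfloor$ rounds finds an ε-optimal point with probability at most $1/4$ on some function in $\mathcal H(\nu,L,R)$.*

*Proof of (a).* Reducing the error to $S^2\varepsilon$ by (20) and then applying Proposition 3 would lose a logarithmic factor. We avoid this by preparing the starting point with a sequence of penalties, in the manner of Ekeland's principle [18] and of recursive regularization [19].

Put $\omega(x,s)=\sup_z\{f(x)-f(z)-s\|z-x\|\}$. The triangle inequality gives
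$$\omega(x',s)\le\omega(x,s)-\big[f(x)-f(x')-s\|x'-x\|\big].\tag{21}$$
For $0\le j\le J=\lceil\log_2S\rceil$ let
$$\Delta_j=2^{-j}S^2\varepsilon,\qquad b_j=4^{-j}R,\qquad s_j=\Delta_j/b_j=2^js_0 .$$
Then
$$Lb_j^{1+\nu}/\Delta_j=S^{(1+3\nu)/2}\,2^{-j(1+2\nu)}\le(2^{-j}S)^{(1+3\nu)/2}.\tag{22}$$

First minimize $f$ over the ball of radius $R$ about $x_0$ to accuracy $\Delta_0$. The resulting point $z_0$ has $\omega(z_0,s_0)\le\Delta_0$. For $j=1,\dots,J$, minimize
$$\Phi_j(z)=f(z)+s_j\|z-z_{j-1}\|$$
to accuracy $\Delta_j$, starting from $z_{j-1}$. Let $z_j$ be whichever of the result and $z_{j-1}$ has the smaller value of $\Phi_j$.

Suppose that $\omega(z_{j-1},s_{j-1})\le\Delta_{j-1}$. Every $z$ with $\Phi_j(z)\le\Phi_j(z_{j-1})$ then satisfies $(s_j-s_{j-1})\|z-z_{j-1}\|\le\Delta_{j-1}$, and so lies within $b_{j-1}$ of $z_{j-1}$. This applies to $z_j$ and to the minimizers of $\Phi_j$. Moreover, (21) gives
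$$\omega(z_j,s_j)\le\Phi_j(z_j)-\min\Phi_j\le\Delta_j,$$
which continues the induction. By (20) and (22), stage $j$ takes $O(1+2^{-j}S)$ evaluations, for a total of $O(S)$.

For $m>j$ we have $f(z_{m-1})-f(z_m)\ge s_j\|z_m-z_{m-1}\|$, so by (21) later stages do not increase $\omega(\cdot,s_j)$. Therefore
$$\omega(z_J,s_j)\le\Delta_j\quad(0\le j\le J),\qquad f(z_J)-f(\bar x)\le\Delta_0,\qquad\|z_J-\bar x\|\le4R.\tag{23}$$
Let $p_0\in\partial f(z_J)$, which we may assume is nonzero. Apply (19) to a step of length $b_J$ along $-p_0$. With (22) and (23) this gives
$$b_J\|p_0\|\le\Delta_J+s_Jb_J+Lb_J^{1+\nu}\le3\Delta_J ,$$
that is, $\|p_0\|\le3s_J$.

Now run the fixed tolerance method from $z_J$. For $0\le j\le J$, let $N_j$ be the number of steps $k$ with $2s_j\le\rho_{k+1}<4s_j$. These steps are consecutive. By (3), each step up to the last of them lowers the cost by at least $2s_j$ times its length. By (23), the total decrease $\delta$ up to that point satisfies $\delta\le\Delta_j+\delta/2$, so $\delta\le2\Delta_j$.

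Over the $N_j$ steps, the sum of $1-\rho_{k+1}/\rho_k$ is at most $1+\ln2<2$. Hence (5) and the Cauchy–Schwarz inequality give $N_j^2\varepsilon\le4\Delta_j$, and
$$\sum_jN_j\le2S\sum_{j\ge0}2^{-j/2}<7S .$$
After at most one more step, either the method has stopped or the current point has a subgradient of norm less than $2s_0$. By (7) and (23), $f$ then belongs to $\mathcal F(2s_0,4R,\Delta_0)$ relative to that point. Here $K=S^2$ and $\kappa=8$, so by Proposition 3 fewer than $4S$ steps remain.

*Proof of (b).* Let $N=\lfloor S/28\rfloor$ and use (14) with $a=2N\varepsilon$. Then $\Gamma=8N^2\varepsilon$, $W\le2$ and $r\le16N^2$, so Lemma 3 permits $NM=O(QN^6)$. By (15) and (16), $F$ is Lipschitz with constant $G_0=30N\varepsilon$, and $\|\bar x\|\le8N^{3/2}$.

Let $\mu=1/(2G_0)$ and form the Moreau envelope
$$F_\mu(x)=\min_z\{F(z)+\|x-z\|^2/(2\mu)\}.$$
It has the same minimum and the same minimizers as $F$. Its gradient is bounded by $G_0$ and is $2G_0$-Lipschitz, so it satisfies (18) with constant $2G_0$ for every $\nu$.

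The minimum defining $F_\mu(x)$ is attained at the unique point $\hat x$ with $(x-\hat x)/\mu\in\partial F(\hat x)$, and $\|x-\hat x\|\le1/2$. Since $F_\mu^*=F^*+\mu\|\cdot\|^2/2$,
$$E_{F_\mu}(x,p)=E_F(\hat x,p)+\frac\mu2\Big\|p-\frac{x-\hat x}\mu\Big\|^2 .$$
Thus the ε-data of $F_\mu$ at $x$ are determined by those of $F$ within distance $1/2$ of $x$. Also $F_\mu(x)\ge F(\hat x)$. By Lemmas 3 and 4, fewer than $N$ rounds leave an error of at least $3a>\varepsilon$ on $F_\mu$ with probability at least $3/4$.

Finally put $f(x)=F_\mu(\alpha x)$ with $\alpha=8N^{3/2}/R$. This function has a minimizer within distance $R$ of $0$, and it satisfies (18) with constant
$$2G_0\alpha^{1+\nu}\le3840\,\varepsilon N^{(5+3\nu)/2}R^{-1-\nu}\le L,$$
because $28^{5/2}>3840$. Fixing the hidden indices completes the proof. Q.E.D.

## 6. Conclusions

With tangent steps, the method of Bertsekas and Mitter needs only about the square root of the classical number of iterations, apart from a logarithm of $GR/\Delta$. For a fixed tolerance and high dimension, in the Euclidean or $\ell_1$ norm, no method based on the same information improves on it by more than a constant factor on $\mathcal F(G,R,\Delta)$. A global Lipschitz condition does not change this in the $\ell_1$ norm. In the Euclidean norm it lowers the exponent of $GR/\varepsilon$ from $1/2$ to exactly $2/5$.

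These results count auxiliary problems and do not bound the work of solving them. We have not determined the complexity in a fixed dimension, and we do not know whether the logarithm in Proposition 5 can be removed.

## REFERENCES

[1] D. P. Bertsekas and S. K. Mitter, *A descent numerical method for optimization problems with nondifferentiable cost functionals*, SIAM J. Control, 11 (1973), pp. 637–652.

[2] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

[3] C. Lemaréchal, *An algorithm for minimizing convex functions*, Information Processing 74, North-Holland, Amsterdam, 1974, pp. 552–556.

[4] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, 1993.

[5] D. P. Bertsekas, *Convex Optimization Algorithms*, Athena Scientific, Belmont, Mass., 2015.

[6] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Programming, 62 (1993), pp. 261–275.

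[7] S. M. Robinson, *Linear convergence of epsilon-subgradient descent methods for a class of convex functions*, Math. Programming, 86 (1999), pp. 41–50.

[8] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, New York, 1983.

[9] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, *Acceleration with a ball optimization oracle*, arXiv:2003.08078, 2020.

[11] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[12] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655, 2019.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

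[14] P. Dvurechensky and Yu. Nesterov, *Global performance guarantees of second-order methods for unconstrained convex minimization*, CORE Discussion Paper, Université catholique de Louvain, 2018.

[15] G. Rote, *The convergence rate of the sandwich algorithm for approximating convex functions*, Computing, 48 (1992), pp. 337–361.

[16] D. Štefankovič, S. Vempala and E. Vigoda, *Adaptive simulated annealing: a near-optimal connection between sampling and counting*, J. ACM, 56 (2009), no. 3.

[17] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Math. Programming, 152 (2015), pp. 381–404.

[18] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[19] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems 31, 2018.
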